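# Opportunistic Spectrum Access: Does Maximizing Per-File Throughput Minimize File Transfer Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In opportunistic spectrum access over i.i.d. Bernoulli channels with known parameters, the channel with the largest long-term throughput can be arbitrarily slower than necessary at delivering a file. We ask what happens if the user instead maximizes the *per-file throughput*, the expected ratio of file size to transfer time. For every set of channels and every file size, we prove that the resulting expected transfer time is at most twice the minimum, plus one slot. Neither constant can be lowered while the other is kept. If all channels are available with probability at least $p$, the worst-case excess over the minimum tends to exactly $(1-p)/p$ slots as transfers become long. For fixed channels with a unique max-throughput channel, the excess is $O(1/F)$ for a file of size $F$. We also show that the max-throughput policy loses a factor of exactly $\ln(1/p)/(1-p)$ in per-file throughput in the worst case.

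## I. Introduction

In *opportunistic spectrum access* (OSA), a secondary user (SU) senses licensed channels and transmits when their owners are silent. Sensing policies are usually designed for long-term throughput [1]. Hu, Doshi and Eun [2], [3] showed that this objective can be a poor proxy for the time needed to deliver one file, even when channel states are independent over time. They characterized the policy with the least expected transfer time through a stochastic shortest path problem.

The simulations in [2, Sec. VI] also report a second kind of throughput, obtained by dividing each file's size $F$ by its transfer time $T$ and averaging the ratios. We call $\mathbb E[F/T]$ the *per-file throughput*. It is the average speed that a user sees on completed transfers. In those simulations the max-throughput policy tends to be the best of the tested policies in this metric and the worst in transfer time. This suggests that per-file throughput is as misleading an objective as long-term throughput. However, none of the tested policies was designed to maximize it.

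Per-flow averages of this kind have been evaluated for fixed bandwidth-sharing rules [4]. Maximizing an expected ratio is classical when the stopping time may be chosen freely [5], whereas here the file determines when to stop. Time-dependent OSA policies have been studied for deadlines with overtime penalties [6]. To our knowledge, no earlier work optimizes per-file throughput in the OSA model or bounds the delay that doing so causes.

We show that the two kinds of throughput behave very differently as objectives. A maximizer of per-file throughput has expected transfer time at most $2V+\Delta$, where $V$ is the minimum and $\Delta$ is the slot length. This bound does not depend on the number of channels or their parameters. The max-throughput policy satisfies no bound of the form $aV+b\Delta$. For long transfers with availabilities bounded below, we find the exact limiting worst-case excess over $V$. For fixed channels with a unique max-throughput channel, we show that the excess vanishes as the file grows. We also determine how much per-file throughput the max-throughput policy can give up.

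Section II describes the model. Section III treats the max-throughput policy, and Section IV proves the main bound. Section V considers large files, and Section VI gives a numerical example. All proofs are in the appendices.

## II. Model Description

### A. The OSA Model

We use the model of [2]. There are finitely many channels. Channel $i$ has rate $r_i>0$ and is idle in each slot with probability $p_i\in(0,1]$, independently across slots and channels. The SU knows these parameters and senses one channel at the start of each slot of length $\Delta$.

If the channel is busy, the slot is lost. If it is idle, which we call a *success*, the SU transmits at rate $r_i$ until the slot ends or the file is complete. The last slot may therefore be used only in part. We write

$$\mu=\max_i r_ip_i,\qquad r_{\max}=\max_i r_i,\qquad w_i=\frac{1-p_i}{p_i}.$$

As in [2], we assume that a unique channel $i^*$ attains $\mu$.

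### B. Policies for File Transfer

A policy $\pi$ chooses each channel as a deterministic function of past observations. Its transfer time for a file of size $F>0$ is $T(\pi,F)$. Under every policy this time is at least $F/r_{\max}$ and has an exponential tail. The *static* policy $i$ always senses channel $i$, and the *max-throughput policy* is the static policy $i^*$.

Let $V(s)=\min_\pi\mathbb E[T(\pi,s)]$, with $V(0)=0$. This function is nondecreasing, since a policy for a larger file can be run on a smaller one. The shortest path formulation in [2, Sec. IV] gives

$$V(s)=\min_i\Big\{\Delta w_i+\min\{\Delta,s/r_i\}+V\big((s-\Delta r_i)^+\big)\Big\}.\tag{1}$$

The minimum is attained by a *plan*, that is, a fixed list of channels, each of which is sensed until it yields a success. We denote an optimal plan by $\pi^*$ and call it *time-optimal*. It is the dynamic optimal policy of [2]. By [2, Prop. 4.2 and Eq. (6)],

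$$\frac s\mu\le V(s)\le \mathbb E[T(i^*,s)]\le\frac s\mu+\Delta w_{i^*}.\tag{2}$$

The per-file throughput of a policy is

$$J(\pi,F)=\mathbb E\left[\frac{F}{T(\pi,F)}\right].$$

We call a maximizer $\pi^\circ$ of $J(\cdot,F)$ *per-file optimal*. Section IV-A shows that one exists. Our theorems apply to every maximizer, and hence also to randomized mixtures of maximizers.

## III. Max-Throughput Policy

A static policy never has a smaller expected transfer time than its long-term throughput predicts [2]. For per-file throughput, the prediction errs in the other direction.

**Proposition 3.1.** For every channel $i$ and file size $F$, we have $J(i,F)\ge r_ip_i$. Moreover, $J(i,F)\to r_ip_i$ as $F$ decreases to any nonnegative integer multiple of $\Delta r_i$.

*Proof:* Appendix A.

The proof rests on Haldane's unbiased estimator for inverse sampling [7]. The excess over $r_ip_i$ arises because the ratio $F/T$ gives extra weight to lucky transfers. We next bound how far any policy can exploit this effect.

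For $p\in(0,1)$, let $N_n$ be the number of Bernoulli($p$) trials up to and including the $n$-th success, and put

$$\kappa_n(p)=\frac np\,\mathbb E\left[\frac1{N_n}\right].$$

Then $\kappa_1(p)=\ln(1/p)/(1-p)$. Haldane's identity gives $\kappa_n(p)<n/(n-1)$ for $n\ge2$.

**Theorem 3.2.** Suppose $p_i\ge p$ for all $i$. Let $n=1$, or let $n\ge2$ be an integer with $F\ge n\Delta r_{\max}$. Then every policy satisfies

$$J(\pi,F)\le\kappa_n(p)\,\mu.$$

*Proof:* Appendix B.

**Corollary 3.3.** Fix $p$ and $n$. Over all channel sets and file sizes allowed in Theorem 3.2,

$$\sup\frac{J(\pi^\circ,F)}{J(i^*,F)}=\kappa_n(p).$$

The supremum is approached by two-channel systems in which the max-throughput policy is also time-optimal.

*Proof:* Appendix B.

Since $\kappa_1(p)\to\infty$ as $p\to0$, neither the max-throughput policy nor the time-optimal policy guarantees a universal fraction of the best per-file throughput. We now show that a guarantee does hold in the opposite direction.

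## IV. Per-File Optimal Policy

### A. Dynamic Programming Formulation

The objective is nonlinear in $T$, so the state must include the elapsed time. This is a standard device in risk-sensitive control [8]. Let $U(t,s)=\sup_\pi\mathbb E[1/(t+T(\pi,s))]$. Then $U(t,0)=1/t$ and

$$U(t,s)=\max_i\Big\{(1-p_i)U(t+\Delta,s)+p_iU\big(t+\min\{\Delta,s/r_i\},(s-\Delta r_i)^+\big)\Big\}.\tag{3}$$

The reward $1/T$ is bounded and every transfer ends almost surely. Choosing a maximizing channel in each state therefore gives a per-file optimal policy.

Every per-file optimal policy remains optimal after each history of positive probability, since otherwise its continuation could be improved. In particular, it does at least as well as switching to $\pi^*$. Suppose $s$ bits remain at a slot boundary $t$. Jensen's inequality then gives, for $T=T(\pi^\circ,F)$,

$$\mathbb E\left[\frac1T\,\Big|\,\text{history}\right]\ge\mathbb E\left[\frac1{t+T(\pi^*,s)}\right]\ge\frac1{t+V(s)}.\tag{4}$$

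### B. Performance Analysis

At $t=0$, inequality (4) bounds only the harmonic mean of $T$, which places no upper bound on its mean. Applied at all slot boundaries together, it bounds every moment.

**Theorem 4.1.** For every channel set and every file size,

$$\mathbb E[T(\pi^\circ,F)]\le 2V(F)+\Delta.\tag{5}$$

More generally, let $G_1,G_2$ be independent geometric variables on $\{0,1,\dots\}$ with mean $V(F)/\Delta$. Then for every real $k>0$,

$$\mathbb E[T(\pi^\circ,F)^k]\le\Delta^k\,\mathbb E[(1+G_1+G_2)^k].$$

*Proof:* Appendix C.

The idea is to weight each outcome by $1/T$. Under this weighting, (4) says that the mean residual transfer time never exceeds $V(F)$ at a slot boundary. Comparing such a law with a memoryless one is a classical step in reliability theory [9]. Removing the weight then turns one geometric variable into a sum of two, which explains the factor in (5).

**Proposition 4.2.** Suppose $\mathbb E[T(\pi^\circ,F)]\le aV(F)+b\Delta$ for all channel sets and file sizes. Then:

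1. $b\ge1$, and if $b=1$ then $a\ge2$.
2. Whatever the value of $b$, we have $a\ge2-e^{-1/2}>1.39$.

*Proof:* Appendix D.

Part 1 uses three channels and a file that fits within one slot. Part 2 uses long transfers. We do not determine the best multiplier $a$ when $b$ may be large.

No such constants exist for the max-throughput policy. Its expected transfer time is at least $\Delta w_{i^*}$, which can be arbitrarily large while $V(F)$ is arbitrarily small.

*Remark.* The proof of Theorem 4.1 uses only one property of the channels: after every history, some continuation finishes in expected time at most $V(F)$. It therefore applies to any per-file optimal policy over Markovian or time-varying channels, with $V(F)$ replaced by any number having this property. For time-varying availabilities, the factor $2$ is sharp even for long transfers (Appendix D).

## V. Large Files

The per-file optimal policy accepts a larger mean transfer time in exchange for a larger variance. When availabilities are bounded below, we can compute the limiting worst-case cost of this exchange.

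**Theorem 5.1.** For each $p\in(0,1)$ there is a constant $C_p$ such that, whenever all $p_i\ge p$ and $V(F)\ge C_p\Delta$,

$$\mathbb E[T(\pi^\circ,F)]-V(F)\le\Delta\left(\frac{1-p}{p}+C_p\sqrt{\frac{\Delta}{V(F)}}\right).$$

Conversely, for each $\varepsilon>0$ there are two-channel systems with availabilities $1$ and $p$, and with arbitrarily large $V(F)$, in which the excess is at least $\Delta\big((1-p)/p-\varepsilon\big)$.

*Proof:* Appendix E.

In the extremal systems, the two long-term throughputs approach each other as the file grows. When the channels are held fixed, the two objectives asymptotically agree.

**Theorem 5.2.** Fix $\Delta$ and a channel set with a unique max-throughput channel. As $F\to\infty$,

$$\mathbb E[T(\pi^\circ,F)]-V(F)=O(1/F),\tag{6}$$

$$J(\pi^\circ,F)-J(\pi^*,F)=O(1/F^2),\tag{7}$$

$$J(\pi^*,F)-J(i^*,F)=\frac{\mu^2}{F}\Big(\mathbb E[T(i^*,F)]-V(F)\Big)+O(1/F^2).\tag{8}$$

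*Proof:* Appendix F.

By (7), an SU sending large files gains little from solving the two-variable recursion (3), since the plan from (1) is nearly optimal for both metrics.

The max-throughput policy does not satisfy (6) or (7) in general. Suppose some channel $j$ has $p_j>p_{i^*}$, and let $F$ be just above a multiple of $\Delta r_{i^*}$. Finishing on channel $j$ saves almost $\Delta(w_{i^*}-w_j)$, however large $F$ is. By (8), for large files of this kind the time-optimal policy beats the max-throughput policy in both metrics.

## VI. Numerical Example

Consider the *lossy* scenario of [2, Table II], where $\Delta=0.1$ s. The max-throughput channel has rate 18 Mbps and availability $0.25$, and the most available channel has availability $0.9$. Let $F$ decrease to 1.8 Mb.

The expected transfer time of the max-throughput policy tends to $0.7$ s. By Proposition 3.1, its per-file throughput tends to $4.5$ Mbps.

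Now take one success on the max-throughput channel and send the remainder on the most available channel. The expected transfer time tends to $0.1(4+1/9)\approx0.41$ s. Counting only the outcomes in which the second channel is idle at once, the limiting per-file throughput is at least

$$0.9\times4.5\times\kappa_1(0.25)>7.48\text{ Mbps}.$$

The ranking in [2] concerns averages over file sizes. This example shows that the max-throughput policy can be far from the best per-file throughput at individual sizes.

## VII. Conclusion and Future Work

Over Bernoulli channels, maximizing per-file throughput minimizes expected transfer time to within a factor of two plus one slot. For fixed channels with a unique max-throughput channel, the excess tends to zero as the file grows. Maximizing long-term throughput has neither property.

Two questions remain open. The best multiplier in (5), when a large additive term is allowed, lies between $2-e^{-1/2}$ and $2$. We also do not know whether the excess is at most $\Delta(1-p)/p$ for every file size when all $p_i\ge p$.

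## Appendix A: Proof of Proposition 3.1

In all appendices we measure time in slots, so that $\Delta=1$.

Write $F=(k+\alpha)r_i$ with an integer $k\ge0$ and $\alpha\in(0,1]$. Let $B$ be the number of failures before success $k+1$. Then

$$\frac FT=r_i\,\frac{k+\alpha}{k+\alpha+B},$$

which is nondecreasing in $\alpha$ and bounded by $r_i$. It suffices to show that its limit as $\alpha\downarrow0$ has mean $r_ip_i$.

For $k=0$ the limit is $r_i\mathbf 1_{\{B=0\}}$, which has that mean. For $k\ge1$ the limit is $r_ik/(k+B)$, and Haldane's identity reads

$$\mathbb E\left[\frac k{k+B}\right]=\sum_{b\ge0}\frac{k}{k+b}\binom{k+b}{b}p_i^{k+1}(1-p_i)^b=p_i\sum_{b\ge0}\binom{k+b-1}{b}p_i^k(1-p_i)^b=p_i.\qquad\blacksquare$$

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.3

Fix $\lambda>0$ and define

$$g(x)=\ln\left(1+\frac{e^{\lambda px}-1}{p}\right),\qquad\bar x=\frac F{n\mu},\qquad\gamma=\frac{n\,g(\bar x)}F.$$

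We have $g(0)=0$, and $g'(x)=\lambda p/(1-(1-p)e^{-\lambda px})$ is decreasing. Hence $g(x)\ge\gamma\mu x$ on $[0,\bar x]$.

Suppose $s>0$ bits remain and channel $i$ is sensed. A success sends $f=\min\{s,r_i\}\le F/n$ bits in time $\alpha=f/r_i\le1$. Put $x=f/\mu\le\bar x$. Since $r_ip_i\le\mu$, we have $\alpha\ge p_ix$. The function $z\mapsto(e^{\lambda zx}-1)/z$ is increasing, so

$$e^{\gamma f}\le e^{g(x)}\le1+\frac{e^{\lambda p_ix}-1}{p_i}\le1+\frac{e^{\lambda\alpha}-1}{p_i}.$$

It follows that

$$(1-p_i)e^{-\lambda}+p_ie^{-\lambda\alpha+\gamma f}\le e^{-\lambda\alpha}\big(1-p_i+p_ie^{\gamma f}\big)\le1.$$

Thus $\exp(-\lambda\cdot\text{elapsed time}-\gamma\cdot\text{remaining size})$, stopped at completion, is a bounded supermartingale under every policy. Therefore

$$\mathbb E[e^{-\lambda T}]\le e^{-\gamma F}=e^{-ng(\bar x)}=\mathbb E[e^{-\lambda p\bar xN_n}].$$

Integrating over $\lambda>0$ gives $\mathbb E[1/T]\le\mathbb E[1/N_n]/(p\bar x)$, which is Theorem 3.2.

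Together with Proposition 3.1, this gives the upper bound in Corollary 3.3. For the lower bound, take $F=n$ and

$$(r_1,p_1)=(1,p),\qquad(r_2,p_2)=((1+\varepsilon)p,\,1),$$

with $0<\varepsilon<1/p-1$. Then $i^*=2$ and $T(2,F)=F/\mu$, so this policy is time-optimal by (2). Finally, $J(1,F)/J(2,F)=\kappa_n(p)/(1+\varepsilon)$. Let $\varepsilon\to0$. $\blacksquare$

## Appendix C: Proof of Theorem 4.1

Write $T=T(\pi^\circ,F)$, $V=V(F)$ and $q=V/(V+1)$. For real $t\ge0$, define

$$R(t)=\mathbb E[(1-t/T)^+].$$

This function is convex and nonincreasing, with $R(0)=1$.

Let $t\ge1$ be an integer. By (4) and the monotonicity of $V(\cdot)$,

$$(t+V)\,\mathbb E[1/T;\,T>t]\ge\mathbb P(T>t).$$

Equivalently, $R(t)\le V\,\mathbb E[1/T;\,T>t]$. The definition of $R$ also gives $\mathbb E[1/T;\,T>t]\le R(t-1)-R(t)$. Hence

$$R(t)\le qR(t-1),\qquad\text{and so}\qquad R(t)\le q^t.\tag{9}$$

The variable $Z=1+G_1+G_2$ has $\mathbb P(Z=j)=j(1-q)^2q^{j-1}$ for $j\ge1$. For integers $t\ge0$,

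$$R_Z(t):=\mathbb E[(1-t/Z)^+]=\sum_{j>t}(j-t)(1-q)^2q^{j-1}=q^t.$$

Since $R_Z$ is linear between integers and $R$ is convex, $R\le R_Z$ on $[0,\infty)$. The identity

$$x^k=k(k+1)\int_0^\infty t^{k-1}(1-t/x)^+\,dt\tag{10}$$

now gives $\mathbb E[T^k]\le\mathbb E[Z^k]$. The case $k=1$ is (5). $\blacksquare$

## Appendix D: Proof of Proposition 4.2

*Part 1.* Fix $\varepsilon\in(0,1)$, let $v>0$ be small, and put $\beta=(2-\varepsilon)v$. Take $F=1$ and

$$(r_1,p_1)=(v^{-1},1),\qquad(r_2,p_2)=(v^{-2},1-\beta),\qquad(r_3,p_3)=(v^{-5},v^2).$$

Any success completes the file, and (1) gives $V(F)=v$.

In the first slot, channel 3 has value at least $v^{-3}$ in (3), while the others have value at most $v^{-2}+1$. So $\pi^\circ$ senses channel 3.

After a failure, channel 1 has value $1/(1+v)=1-v+O(v^2)$, and channel 3 has value at most $v^2+1/2$. Channel 2 has value at least

$$\frac{1-\beta}{1+v^2}+\frac\beta{2+v}=1-\Big(1-\frac\varepsilon2\Big)v+O(v^2).$$

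So $\pi^\circ$ senses channel 2 in the second slot. Consequently,

$$\mathbb E[T(\pi^\circ,F)]\ge(1-v^2)(1+\beta)=1+(2-\varepsilon)v-O(v^2).$$

Let $v\to0$ and then $\varepsilon\to0$.

*Part 2.* Take an integer $F=n\ge2$, with $(r_1,p_1)=(1,1)$ and $(r_2,p_2)=(n,1/(2n))$. Then $V(F)=n$ by (2).

A success on channel 2 completes the file. A policy is therefore determined by its actions along the history in which channel 2 always fails. If its $j$-th trial of channel 2 follows $\ell$ slots on channel 1, a success on that trial ends the transfer at time $j+\ell(1-1/n)$. Hence an optimal policy makes all its trials of channel 2 first.

Increasing the number of trials from $k$ to $k+1$ changes $\mathbb E[1/T]$ by

$$(1-p_2)^k\left[\frac{p_2}{k+1}+\frac{1-p_2}{k+1+n}-\frac1{k+n}\right],$$

which has the sign of $n-2-k$. Thus $\pi^\circ$ has $k\in\{n-2,n-1\}$, and

$$\mathbb E[T(\pi^\circ,F)]=2n-n(1-p_2)^k=\big(2-e^{-1/2}+o(1)\big)n.\qquad\blacksquare$$

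*The time-varying example in the remark.* In the system of Part 2, let channel 2 be idle in the slot starting at time $t$ with probability $(t+1)/(n(t+n))$. Channel 1 still finishes within $n$ slots after any history.

Substitute $U(t,s)=1/(t+s)$ into (3), for $s=1,\dots,n$. Channel 1 attains this value. Channel 2 does not exceed it if and only if its availability is at most

$$\frac{t+s/n}{(t+s)(1+s-s/n)}.$$

This expression decreases in $s$ and equals the chosen availability at $s=n$. So $U$ solves (3), and always sensing channel 2 is per-file optimal. For that policy, $\mathbb P(T>t)=(1-1/n)^t(1+t/n)$ at integers $t$. Summing over $t$ gives $\mathbb E[T]=2n-1$.

## Appendix E: Proof of Theorem 5.1

Put $w=(1-p)/p$. Constants in this appendix depend only on $p$. We allow a general starting state because Appendix F needs it.

Condition on a history of $\pi^\circ$ with integer elapsed time $t_0$ and remaining size $s>0$. Let $T$ be the total transfer time, and let $n_i$ be the number of later slots in which channel $i$ is sensed. Define

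$$m=t_0+V(s),\qquad\rho=\mathbb E[T]-m,\qquad\Gamma=m^2\,\mathbb E[1/T]-m.$$

We have $\rho\ge0$ by the definition of $V$, and $\Gamma\ge0$ by (4).

**Lemma E.1.** For sufficiently large $m$, we have $\rho=O(1)$ and

$$\rho+\Gamma\le\frac1m\sum_iw_i\,\mathbb E[n_i]+O(m^{-1/2}).\tag{11}$$

*Proof.* Let $\tau=\sum_in_i$, and let $s_j$ be the size remaining after $j$ further slots. Set $M_j=t_0+j+V(s_j)$ for $j<\tau$, and $M_j=T$ for $j\ge\tau$. A failure increases $M$ by $1$. By (1) and monotonicity, a success on channel $i$ changes $M$ by an amount in $[-w_i,1]$.

We weight (4) by increments of the squared running maximum, in the manner of Azéma and Yor [10]. Put

$$L_j=\max_{l\le j}M_l,\qquad\delta_j=L_j-L_{j-1}\in[0,1],\qquad D_j=L_j-M_j.$$

Whenever $\delta_j>0$ we have $L_j=M_j$. Hence (4) gives

$$0\le\mathbb E\sum_{j\ge1}(L_j^2-L_{j-1}^2)\Big(\frac1T-\frac1{L_j}\Big)=\mathbb E\Big[\frac{L_\tau^2-m^2}T-2(L_\tau-m)+\sum_{j\ge1}\frac{\delta_j^2}{L_j}\Big].$$

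The last sum is at most $(L_\tau-m)/m$. Substituting $L_\tau=T+D_\tau$ and rearranging yields

$$\rho+\Gamma\le\mathbb E\left[\frac{D_\tau^2}T\right]+\frac{\rho+\mathbb E[D_\tau]}m.\tag{12}$$

To estimate $D_\tau$, let $\eta_j=1$ if slot $j$ is a failure, $\eta_j=-w_i$ if it is a success on channel $i$, and $\eta_j=0$ after completion. When channel $i$ is sensed, $\eta_j$ has conditional mean $0$ and variance $w_i$. Since $\eta_j\le M_j-M_{j-1}$, we have $D_j\le(D_{j-1}-\eta_j)^+$. Squaring and summing gives

$$\mathbb E[D_\tau^2]\le\sum_iw_i\,\mathbb E[n_i].\tag{13}$$

Let $W=\max_j|\eta_1+\dots+\eta_j|$. The same comparison gives $D_\tau\le2W$ and $m-T\le W$.

The argument for (9), started at $t_0$, shows that $R(t_0+j)\le(m/(m+1))^j$ for the conditional law of $T$. By (10), $\mathbb E[T^2]=O(m^2)$. Burkholder's inequality [11] bounds the fourth moment of a martingale's maximum by a constant times the second moment of its quadratic variation. Since $\tau\le T+1$,

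$$\mathbb E[W^4]\le C\,\mathbb E\Big[\Big(\sum_j\eta_j^2\Big)^2\Big]=O(\mathbb E[\tau^2])=O(m^2).$$

Also $r_{\max}\le\mu/p$, so (2) gives $T\ge t_0+ps/\mu\ge p(m-w)$. Therefore

$$\mathbb E\left[\frac{D_\tau^2}T\right]-\frac{\mathbb E[D_\tau^2]}m=\mathbb E\left[\frac{D_\tau^2(m-T)}{mT}\right]\le\frac{4\,\mathbb E[W^3]}{mp(m-w)}=O(m^{-1/2}).$$

Likewise $\mathbb E[D_\tau]/m=O(m^{-1/2})$. Inserting these estimates and (13) into (12) proves (11) with an extra term $\rho/m$ on the right.

Since $\sum_iw_i\mathbb E[n_i]\le w(m+\rho+1)$ and $\Gamma\ge0$, that inequality forces $\rho=O(1)$ for large $m$. The extra term is then absorbed in the error. $\square$

We also need an expansion for plans. Let $T'$ be the completion time of a plan with $\ell$ successes started at $t_0$, with mean $m'$ and variance $\sigma^2$. It is a constant plus $\ell\le m'+1$ independent geometric waiting times, so $\mathbb E|T'-m'|^3=O(m'^{3/2})$. Moreover, $T'\ge t_0+\ell-1\ge pm'-1$. Hence, for large $m'$,

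$$m'^2\,\mathbb E[1/T']-m'=\mathbb E\left[\frac{(T'-m')^2}{T'}\right]=\frac{\sigma^2}{m'}+O(m'^{-1/2}).\tag{14}$$

*Upper bound.* Apply Lemma E.1 with $t_0=0$ and $m=V(F)$. It gives

$$\rho\le\frac{w(m+\rho+1)}m+O(m^{-1/2})=w+O(m^{-1/2}).$$

*Lower bound.* Fix $\varepsilon\in(0,w)$ and let the integer $n$ tend to infinity. Take

$$F=n/p-(w-\varepsilon),\qquad(r_1,p_1)=(1,1),\qquad(r_2,p_2)=(F/n,\,p).$$

Then $\mu=1$ and $V(s)=s$ for all $s$, so $m=F$.

The static policy on channel 2 has mean $m'=n/p=m+w-\varepsilon$ and variance $wm'$. By (14) and the optimality of $\pi^\circ$, we get $\Gamma\ge\varepsilon-o(1)$. With $\theta=\mathbb E[n_2]/m=O(1)$, Lemma E.1 gives

$$\rho+\varepsilon\le w\theta+o(1).$$

For large $n$ we have $r_2>1$. Each slot on channel 2 then increases $M$ in conditional mean by at least $1-pr_2=(w-\varepsilon)/m'$, while slots on channel 1 leave $M$ unchanged. Thus

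$$\rho\ge(w-\varepsilon)\theta-o(1).$$

The last two inequalities give $\theta\ge1-o(1)$, and then $\rho\ge w-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. $\blacksquare$

## Appendix F: Proof of Theorem 5.2

Constants now depend on the channel set. Fix $p\in(0,1)$ with $p\le\min_ip_i$, and keep the notation of Appendix E.

*Step 1: $\rho=O(F^{-1/2})$ after every history.* Every reachable state has $m\ge F/r_{\max}$, so Lemma E.1 applies for large $F$.

The successes must have total capacity at least $s$, so $\sum_ir_ip_i\mathbb E[n_i]\ge s$. On the other hand, (2) and Lemma E.1 give

$$\sum_i\mathbb E[n_i]\le V(s)+\rho+1\le s/\mu+O(1).$$

Since $i^*$ is unique, it follows that $\mathbb E[n_i]=O(1)$ for $i\ne i^*$. Hence

$$\sum_iw_i\mathbb E[n_i]=w_{i^*}V(s)+O(1).$$

The same count applies to the time-optimal plan for $s$. For a plan, this sum equals the variance, because each success on channel $i$ contributes $1/p_i$ expected slots and variance $w_i/p_i$. By (4) and (14),

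$$\Gamma\ge w_{i^*}V(s)/m-O(m^{-1/2}).$$

Now (11) gives $\rho=O(F^{-1/2})$, uniformly over histories.

*Step 2: only boundedly many successes occur outside $i^*$.* Define

$$e(s,i)=w_i+\min\{1,s/r_i\}+V((s-r_i)^+)-V(s)\ge0.$$

Sensing channel $i$ at size $s$ increases $M$ by $p_ie(s,i)$ in conditional mean. By Step 1, every action taken by $\pi^\circ$ has $e(s,i)=O(F^{-1/2})$.

Assign the *waste* $w_i+f/r_i-f/\mu$ to a success that sends $f\le r_i$ bits on channel $i$. The waste is nonnegative, since $w_i+f/r_i\ge f/(r_ip_i)$. For a non-final success outside $i^*$, it is at least

$$d=\min_{i\ne i^*}\big(1/p_i-r_i/\mu\big)>0.$$

Along any complete transfer, summing over the successes gives

$$\sum\text{waste}=\sum e(s,i)+V(F)-F/\mu\le\sum e(s,i)+w_{i^*}.\tag{15}$$

A time-optimal plan has $e=0$ throughout, so it has at most $1+w_{i^*}/d$ successes outside $i^*$. For sizes above some constant $s_0$, it therefore contains a non-final success on $i^*$. Moving that success to the front leaves the mean unchanged. Hence $e(s,i^*)=0$ for $s\ge s_0$.

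Now suppose a transfer under $\pi^\circ$ has $K$ successes outside $i^*$. Only $O(1)$ successes occur at sizes below $s_0$, so (15) gives

$$(K-1)d\le w_{i^*}+(K+O(1))\,O(F^{-1/2}).$$

For large $F$, this bounds $K$ by a constant on every history of positive probability.

*Step 3: coupling.* By Step 2, there is a constant integer $b$ such that $\pi^\circ$, $\pi^*$ and $i^*$ all make at least $k=\lfloor F/r_{i^*}\rfloor-b$ non-final successes on $i^*$, almost surely.

Generate an i.i.d. sequence for each channel, and let the $j$-th sensing of that channel read its $j$-th entry. Let $S\ge k$ be the position of the $k$-th success in the sequence for $i^*$. Let $\mathcal G$ be the $\sigma$-field generated by that sequence up to $S$. Write the three transfer times as $S+Y^\circ$, $S+Y^*$ and $S+Y'$, respectively.

Given $\mathcal G$, the slots not counted in $S$ form a valid policy for a file of size $s'=F-kr_{i^*}=O(1)$. Each of $Y^\circ,Y^*,Y'$ therefore has conditional mean at least $V(s')$ and conditional second moment $O(1)$.

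The variables $Y^*$ and $Y'$ are independent of $\mathcal G$. Since $V(F)\le k/p_{i^*}+V(s')$, we have $\mathbb E[Y^*]=V(s')$. Consequently,

$$X=\mathbb E[Y^\circ\mid\mathcal G]-V(s')$$

is nonnegative and bounded, and $\mathbb E[X]=\mathbb E[T(\pi^\circ,F)]-V(F)$.

For $y\ge0$,

$$\frac1S-\frac y{S^2}\le\frac1{S+y}\le\frac1S-\frac y{S^2}+\frac{y^2}{S^3}.\tag{16}$$

The optimality of $\pi^\circ$ now gives

$$0\le\frac{J(\pi^\circ,F)-J(\pi^*,F)}F\le-\mathbb E\left[\frac X{S^2}\right]+O(k^{-3}).$$

This proves (7) and shows that $\mathbb E[X/S^2]=O(k^{-3})$. By Chebyshev's inequality, $\mathbb P(S>2k/p_{i^*})=O(1/k)$. Hence

$$\mathbb E[X]\le(2k/p_{i^*})^2\,\mathbb E[X/S^2]+O(1/k)=O(1/F),$$

which is (6).

Finally, (16) gives

$$\frac{J(\pi^*,F)-J(i^*,F)}F=\big(\mathbb E[Y']-\mathbb E[Y^*]\big)\,\mathbb E[S^{-2}]+O(k^{-3}).$$

The first factor is $\mathbb E[T(i^*,F)]-V(F)$, which is bounded by (2). We have $S\ge k$, $\mathbb E[S]=F/\mu+O(1)$ and $\operatorname{Var}(S)=O(F)$. Taylor's theorem therefore gives $\mathbb E[S^{-2}]=\mu^2/F^2+O(F^{-3})$, and (8) follows. $\blacksquare$
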